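\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf The exact stepsize range of the Wang--Xia--Cai three-operator splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the splitting method of Wang, Xia and Cai for finding a zero of the sum of two maximal monotone operators and a $\beta$-cocoercive operator in a real Hilbert space. The method contains the Douglas--Rachford, reflected forward-backward and forward-reflected-backward methods. For a relaxation parameter $\lambda\in(0,2)$, it is known to converge when the stepsize satisfies $\gamma<2\beta\lambda(2-\lambda)/(8-3\lambda)$, and its authors asked whether larger stepsizes are possible. We determine the exact range for every $\lambda$: the method converges for all problems of this class if and only if $\gamma<\beta\Gamma(\lambda)$. Here $\Gamma(\lambda)=2/(4-\lambda)$ for $\lambda\le\lambda_0\approx0.9334$, and $\Gamma$ is an explicit algebraic function for $\lambda>\lambda_0$. At $\lambda=1$ the bound rises from $0.4\beta$ to about $0.6641\beta$. As $\lambda\to0$ it tends to $\beta/2$, whereas the earlier bound tends to zero. Sufficiency follows from a new Lyapunov function, and necessity from linear examples in the plane. Throughout the exact range we also prove linear convergence for strongly monotone problems in which one of the two implicit operators is Lipschitz continuous, and for piecewise polyhedral problems.
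\end{abstract}

\section{Introduction}
Consider two maximal monotone operators $A,C:\HH\to2^{\HH}$ on a real Hilbert space $\HH$, together with a $\beta$-cocoercive operator $B:\HH\to\HH$, where $\beta>0$. We are concerned with the problem
\begin{equation}\label{cp}
\text{find } x\in\HH \text{ such that } 0\in Ax+Bx+Cx,
\end{equation}
whose solution set is always assumed to be nonempty. The standard splitting method for \eqref{cp} is that of Davis and Yin \cite{DY}, which evaluates $B$ between the two resolvent steps. Wang, Xia and Cai \cite{WXC} proposed to evaluate $B$ at the last resolvent output of the previous iteration:
\begin{equation}\label{wxc}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{cases}
\end{equation}
For $\lambda=1$, this scheme becomes the Douglas--Rachford method \cite{LM} if $B=0$, the reflected forward-backward (RFB) method \cite{CV} if $A=0$, and the forward-reflected-backward (FRB) method \cite{MT} if $C=0$. The main result of \cite{WXC}, Theorem 3.4, gives weak convergence when $\lambda\in(0,2)$ and
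\begin{equation}\label{old}
0<\gamma<\beta\,\Gamma_0(\lambda),\qquad \Gamma_0(\lambda):=\frac{2\lambda(2-\lambda)}{8-3\lambda}.
\end{equation}

The stepsizes of reflected methods have been studied mostly for two operators. When $B$ is monotone and $L$-Lipschitz, FRB converges for $\gamma<1/(2L)$ \cite{MT}. RFB, which extends the projected reflected gradient method \cite{M15}, converges for $\gamma<(\sqrt2-1)/L$, and for $\gamma<\beta/2$ in the cocoercive case \cite{CV}. Shehu \cite{Shehu} recently used planar rotations to show that the constant $1/(2L)$ cannot be increased for either method. His forward operator is skew, so these examples give no bound for cocoercive operators. Other reflected schemes for three or more operators appear in \cite{RT,RV,ZFDL}, but their iterations differ from \eqref{wxc}. For \eqref{wxc} itself, we know of no sufficient condition better than \eqref{old}.

Condition \eqref{old} gives only $\gamma<2\beta/5$ at $\lambda=1$, which is less than the bound $\beta/2$ for RFB, and it forces $\gamma\to0$ as $\lambda\to0$. Two questions are raised in \cite[Section 5]{WXC}: whether a different Lyapunov function allows larger stepsizes, and whether strong monotonicity leads to a linear rate. We settle the first by finding the exact threshold $\beta\Gamma(\lambda)$, given in \eqref{Gamma}. Below it, all conclusions of \cite[Theorem 3.4]{WXC} hold (Theorem~\ref{main}). At and above it, convergence fails for a linear problem in $\mathbb R^2$ (Theorem~\ref{sharp}). We have $\Gamma(\lambda)>\Gamma_0(\lambda)$ for every $\lambda$, and the ratio is unbounded as $\lambda\to0$. We answer the second question affirmatively when $A$ or $C$ is Lipschitz continuous (Theorem~\ref{linear}).

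Our proof starts from the same estimate as \cite{WXC} and, like that paper, uses the monotonicity of $C$ at consecutive iterates. We also use the cocoercivity of $B$ at consecutive iterates, and we replace the applications of Young's inequality by a decomposition that loses nothing at the threshold. Building Lyapunov functions from weighted inequalities of this kind is the idea behind integral quadratic constraints and performance estimation \cite{LRP,RTBG,UBTG}. Our contribution is to find optimal weights and matching examples in closed form for all $\lambda$.

Section~\ref{s2} collects the background results. Section~\ref{s3} defines the threshold and proves convergence, sharpness and the rates. Section~\ref{s4} gives numerical values of the threshold, and Section~\ref{s5} discusses what remains open.

\section{Notations and preliminary results}\label{s2}
We follow the notation of \cite{BC}. Strong and weak convergence are written $\to$ and $\rightharpoonup$. An operator $T:\HH\to2^\HH$ has graph $\gra T$, set of zeros $\zer T$ and resolvent $J_T=(\mathrm{Id}+T)^{-1}$. If $T$ is maximal monotone, then $J_T$ is single-valued, nonexpansive and defined on all of $\HH$.

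We call $T$ uniformly monotone if there is an increasing function $\varphi:[0,\infty)\to[0,\infty]$, vanishing only at $0$, such that $\ip{x-y}{x'-y'}\ge\varphi(\|x-y\|)$ for all $(x,x'),(y,y')\in\gra T$. It is strongly monotone if one can take $\varphi(t)=mt^2$ with $m>0$. The operator $B$ is $\beta$-cocoercive if
\[
\ip{x-y}{Bx-By}\ge\beta\|Bx-By\|^2\qquad\forall x,y\in\HH .
\]
Such an operator is $\beta^{-1}$-Lipschitz and maximal monotone. It is demiregular at $x$ if $x^k\rightharpoonup x$ and $Bx^k\to Bx$ together imply $x^k\to x$. In finite dimension, an operator is piecewise polyhedral if its graph is a finite union of convex polyhedra.

\begin{lemma}[{\cite[Lemma 2.47]{BC}}]\label{opial}
Let $Z\subset\HH$ be nonempty. If $\|z^k-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $\{z^k\}$ lie in $Z$, then $\{z^k\}$ converges weakly to a point of $Z$.
\end{lemma}

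\begin{lemma}[{\cite[Proposition 20.38 and Corollary 25.5]{BC}}]\label{mm}
Let $T$ be a maximal monotone operator on a real Hilbert space.

{\rm 1.} If $(x^k,t^k)\in\gra T$, $x^k\rightharpoonup x$ and $t^k\to t$, then $(x,t)\in\gra T$.

{\rm 2.} If $T'$ is maximal monotone and has full domain, then $T+T'$ is maximal monotone.
\end{lemma}

The next lemma is Robinson's upper Lipschitz property \cite{Rob}, applied to $T^{-1}$ at $0$.

\begin{lemma}\label{rob}
Let $T:\mathbb R^n\to\mathbb R^n$ be piecewise polyhedral with $\zer T\ne\emptyset$. There are $K,\eta>0$ such that $\dist(z,\zer T)\le K\|Tz\|$ whenever $\|Tz\|\le\eta$.
\end{lemma}

\section{Algorithm and main theoretical results}\label{s3}
We first define the threshold. Let $r_0\approx0.3478$ be the positive root of $r(1+2r)^2=1$, and put
\[
\lambda_0:=\frac{2(1-2r_0)}{1-r_0}\approx0.9334 .
\]
For $r\in(0,1]$, let $p=p(r)$ be the positive root of the quadratic equation
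\begin{equation}\label{curve}
rp\,(p+1+2r)=(1+r)^2,
\end{equation}
and set
\[
\Lambda(r):=\frac{2(1+2r)}{p(p+2r)} .
\]

\begin{lemma}\label{lcurve}
The function $\Lambda$ is an increasing bijection from $(r_0,1)$ onto $(\lambda_0,2)$. Moreover, $1<p(r)<2(1+r)/(1+2r)$ for $r\in(r_0,1)$.
\end{lemma}
\begin{proof}
Write $u=1+2r$. Equation \eqref{curve} reads $p(p+u)=r+2+1/r$. The left side increases with $p$ and $r$, and the right side decreases on $(0,1]$. Thus $p(r)$ is continuous and strictly decreasing, with $p(1)=1$. Consequently $2/\Lambda=p\,(1+(p-1)/u)$ is continuous and strictly decreasing, and $\Lambda(1)=2$.

For $\bar p=2(1+r)/u=(u+1)/u$ we have
\[
r\bar p(\bar p+u)-(1+r)^2=(1+r)(ru^2-1)/u^2 .
\]
Hence $p<\bar p$ for $r>r_0$, and $p=\bar p$ for $r=r_0$. In the latter case $r=u^{-2}$ and $u^3=u^2+2$, so
\[
\frac{\Lambda(r_0)}2=\frac{u^3}{(u+1)(u^2+1)}=\frac{u^2-2}{u^2-1}=\frac{\lambda_0}2 .\qedhere
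\]
\end{proof}

We can therefore define
\begin{equation}\label{Gamma}
\Gamma(\lambda):=
\begin{cases}
\dfrac{2}{4-\lambda}, & 0<\lambda\le\lambda_0,\\[2ex]
2(2-\lambda)\,r^2p(r)^2\quad\text{with } r=\Lambda^{-1}(\lambda), & \lambda_0<\lambda<2 .
\end{cases}
\end{equation}
Algorithm~\ref{AA} is the iteration of \cite{WXC} with the enlarged stepsize range.

\begin{algorithm}[H]
\caption{The Wang--Xia--Cai method with the full stepsize range.}\label{AA}
Choose $z^0,y^0\in\HH$, $\lambda\in(0,2)$ and $\gamma\in(0,\beta\Gamma(\lambda))$. For $k=0,1,2,\dots$, compute
\begin{align}
x^{k+1}&=J_{\gamma C}(z^k-\gamma By^k),\label{r1}\\
y^{k+1}&=J_{\gamma A}(2x^{k+1}-z^k),\label{r2}\\
z^{k+1}&=z^k+\lambda(y^{k+1}-x^{k+1}).\label{r3}
\end{align}
\end{algorithm}

From now on $\lambda$ is fixed. We abbreviate
\[
\Gamma=\Gamma(\lambda),\qquad \ell=\frac\lambda2,\qquad \sigma=1-\frac\lambda2,\qquad
r=\begin{cases}\dfrac{2-\lambda}{4-\lambda},&\lambda\le\lambda_0,\\[1.5ex] \Lambda^{-1}(\lambda),&\lambda>\lambda_0,\end{cases}
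\]
and we put $u=1+2r$ and $\kappa=1+r-r^2$. In both cases $r_0\le r<1$. For $\lambda\le\lambda_0$, the definitions give
\begin{equation}\label{caseI}
\ell=\frac{1-2r}{1-r},\qquad \sigma=\frac r{1-r},\qquad \Gamma=1-r .
\end{equation}
For $\lambda>\lambda_0$ and $p=p(r)$, they give
\begin{equation}\label{caseII}
\ell=\frac{u}{p(p+2r)},\qquad \sigma=\frac{(p-1)(p+u)}{p(p+2r)},\qquad \Gamma=4\sigma r^2p^2,\qquad rp(p+u)=(1+r)^2 .
\end{equation}

\begin{remark}\label{compare}
The inequality $\Gamma>\Gamma_0$ holds on all of $(0,2)$. For $\lambda\le\lambda_0$ we have $\Gamma>1/2>4/9=\max\Gamma_0$. For $\lambda>\lambda_0$, Lemma~\ref{lcurve} gives $pu<u+1$, and hence
\begin{equation}\label{sless1}
u(p+u+1)<(u+1)^2=4(1+r)^2 .
\end{equation}
Combining this with \eqref{caseII}, we obtain
\[
\frac{4p\sigma}{\ell}=\frac{4(p-1)(1+r)^2}{ru}>\frac{(p-1)(p+u+1)}{r}=\frac1{r^2}-1 .
\]
Since $p>1$, it follows that $(rp)^{-2}<1+4\sigma/\ell=(8-3\lambda)/\lambda$, which is the claim.
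\end{remark}

\subsection{Convergence analysis}
As in \cite{WXC}, solutions are described through the set
\[
\mathcal U=\{(z,x)\in\HH^2 \mid z-x\in\gamma(B+C)x,\ \ x-z\in\gamma Ax\}.
\]
Clearly $x\in\zer(A+B+C)$ if and only if $(z,x)\in\mathcal U$ for some $z$. Let $Z$ be the set of first components of elements of $\mathcal U$. The operator $B+C$ is maximal monotone by Lemma~\ref{mm}, and every $(z,x)\in\mathcal U$ satisfies $x=J_{\gamma(B+C)}z$.

The next lemma supplies the weights of the Lyapunov function. It is the only step of the convergence proof that distinguishes the two branches of \eqref{Gamma}.

\begin{lemma}\label{lpar}
There are $\nu>0$, $p>0$ and $\xi\ge0$ such that, with $a:=(1+r)^2\nu/r$,
\begin{align}
a\ell&=\sigma p,\label{P1}\\
\xi&=1-p+u\nu,\label{P2}\\
4r^2a(1-\ell p)&=\Gamma(\nu+\xi),\label{P3}\\
\Gamma/\sigma+4r^2(u^2\nu+\xi)&=4r\kappa .\label{P4}
\end{align}
\end{lemma}
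\begin{proof}
Suppose first that $\lambda\le\lambda_0$, so that \eqref{caseI} holds. In this case $p$ is not taken from \eqref{curve}. We set
\[
\nu=\frac{1-r}{4r(1+r)},\qquad p=\frac{(1-r^2)(1-2r)}{4r^3},\qquad \xi=\frac{ru^2-1}{4r^3(1+r)} .
\]
Here $\xi\ge0$ because $r\ge r_0$. We have $a=(1-r^2)/(4r^2)$, which gives \eqref{P1}. After multiplication by $4r^3(1+r)$, equation \eqref{P2} becomes the polynomial identity
\[
ru^2-1=4r^3(1+r)-(1+r)(1-r^2)(1-2r)+r^2u(1-r).
\]
Equation \eqref{P3} follows from
\[
1-\ell p=\frac{3r-1}{4r^3},\qquad \nu+\xi=\frac{(1+r)(3r-1)}{4r^3}.
\]
Finally, \eqref{P4} follows from $u^2-1=4r(1+r)$ and
\[
\frac\Gamma\sigma=\frac{(1-r)^2}{r}=\frac{1-r\kappa}{r(1+r)},\qquad 4r^2(u^2\nu+\xi)=\frac{ru^2\kappa-1}{r(1+r)} .
\]

Suppose now that $\lambda>\lambda_0$, so that \eqref{caseII} holds. We set $p=p(r)$, $\nu=(p-1)/u$ and $\xi=0$. Then \eqref{P2} is immediate, and $a=p(p+u)(p-1)/u$ gives \eqref{P1}. Since $1-\ell p=(p-1)/(p+2r)$, we have $a(1-\ell p)=\sigma p^2\nu$, which is \eqref{P3}. The left side of \eqref{P4} equals
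\[
4r^2\bigl(p^2+u(p-1)\bigr)=4r\bigl((1+r)^2-ru\bigr)=4r\kappa .\qedhere
\]
\end{proof}

Fix these constants, put $\delta:=(1+r)\nu$, so that $a=\delta+\delta/r$, and define
\begin{equation}\label{W}
W(g,v):=\frac1{4ru}\|g+2r^2v\|^2+ru\delta\|v\|^2\qquad(g,v\in\HH).
\end{equation}

\begin{lemma}\label{lQ}
For $d,g,g',v,v'\in\HH$, write $e=g+d$ and $w=v-v'$, and let
\begin{equation}\label{Q}
\begin{aligned}
Q(d,g,g',v,v'):={}&\frac1\Gamma\bigl(\sigma\|d\|^2-2a\ell\ip de+a\|e\|^2\bigr)+\ip gv+\|v\|^2\\
&+\ip{ae-\delta d-\delta g'}{w}+\delta\|w\|^2+W(g',v')-W(g,v).
\end{aligned}
\end{equation}
Then $Q\ge0$. If $Q=0$ and $v=v'=0$, then $d=g=g'=0$.
\end{lemma}
\begin{proof}
Set $h=g-2ru\delta w$, $h'=g'-2ru\delta w$ and
\[
N=\frac\sigma\Gamma\|pe-d\|^2+\frac{\nu}{4r^2}\|e+2r(1+r)w\|^2+\frac{\xi}{4r^2}\|e\|^2 .
\]
Expanding the squares and using \eqref{P1} and \eqref{P3}, we find
\[
N=\frac1\Gamma\bigl(\sigma\|d\|^2-2a\ell\ip de+a\|e\|^2\bigr)+\frac\delta r\ip ew+(1+r)\delta\|w\|^2 .
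\]
Since $ae-\delta d=\delta g+(\delta/r)e$, it follows that
\begin{equation}\label{Q1}
Q=N+\ip gv+\|v\|^2-r\delta\|w\|^2+\bigl[W(g',v')-\delta\ip{g'}w\bigr]-\bigl[W(g,v)-\delta\ip gw\bigr].
\end{equation}
By \eqref{W},
\[
W(g,v)-\delta\ip gw=\frac{\|h+2r^2v\|^2}{4ru}+2r^2\delta\ip vw+ru\delta\|v\|^2-ru\delta^2\|w\|^2,
\]
and the same identity holds with $(g',v',h')$ in place of $(g,v,h)$. Using $v'=v-w$ and $u-2r=1$, we see that the difference of the two brackets in \eqref{Q1} is
\[
\frac{\|h'+2r^2v'\|^2-\|h+2r^2v\|^2}{4ru}+r\delta\|w\|^2-2ru\delta\ip vw .
\]
Therefore
\[
Q=N+\frac{\|h'+2r^2v'\|^2}{4ru}+\|v\|^2+\ip hv-\frac{\|h+2r^2v\|^2}{4ru}.
\]
We complete the square in $v$, using $u-r=1+r$, $u-r^3=(1+r)\kappa$ and $r(1+r)+\kappa=u$. This yields
\begin{equation}\label{sos}
Q=\frac{\|h'+2r^2v'\|^2}{4ru}+\frac{1+r}{4u\kappa}\|h+2\kappa v\|^2+\Bigl(N-\frac{\|h\|^2}{4r\kappa}\Bigr).
\end{equation}
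It remains to show that the last term is nonnegative. By \eqref{P2},
\[
h=(pe-d)-u\nu\bigl(e+2r(1+r)w\bigr)+\xi e .
\]
The triangle inequality, the Cauchy--Schwarz inequality and \eqref{P4} give
\[
\|h\|^2\le\Bigl(\frac\Gamma\sigma+4r^2u^2\nu+4r^2\xi\Bigr)N=4r\kappa N .
\]
Hence $Q\ge0$.

If $Q=0$ and $v=v'=0$, all three terms in \eqref{sos} vanish. The first two give $g'=h'=0$ and $g=h=0$. The third then gives $N=0$, so $e=0$ and $d=0$.
\end{proof}

Given $(z^*,x^*)\in\mathcal U$, we associate with the iterates the vectors
\[
d^k=y^k-x^k\quad(k\ge1),\qquad g^k=x^{k+1}-y^k,\quad v^k=\frac\gamma\Gamma(By^k-Bx^*)\quad(k\ge0).
\]
For $k\ge1$, our Lyapunov function is
\begin{equation}\label{lf}
\Phi_k(z^*,x^*):=\frac1{2\lambda\Gamma}\|z^k-z^*\|^2+\frac\sigma\Gamma\|d^k\|^2+W(g^{k-1},v^{k-1})\ \ge 0 .
\end{equation}

\begin{lemma}\label{ldesc}
There is $c>0$, depending only on $\lambda$ and $\gamma/\beta$, such that the iterates of Algorithm~\ref{AA} satisfy
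\begin{equation}\label{desc}
\Phi_{k+1}(z^*,x^*)\le\Phi_k(z^*,x^*)-c\bigl(\|d^k\|^2+\|g^{k-1}\|^2+\|v^{k-1}\|^2\bigr)
\end{equation}
for all $k\ge1$ and all $(z^*,x^*)\in\mathcal U$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\beta\Gamma/\gamma-1>0$. Put $e^k=x^{k+1}-x^k=g^k+d^k$ and $w^k=v^k-v^{k-1}$. By \eqref{r1} and \eqref{r2},
\begin{equation}\label{incl}
z^k-\gamma By^k-x^{k+1}\in\gamma Cx^{k+1},\qquad 2x^{k+1}-z^k-y^{k+1}\in\gamma Ay^{k+1}.
\end{equation}
We first compare the iterates with the solution. By the monotonicity of $C$ and $A$, the numbers
\begin{align*}
m_C^k&:=\ip{x^{k+1}-x^*}{z^k-z^*-\Gamma v^k-(x^{k+1}-x^*)},\\
m_A^k&:=\ip{y^{k+1}-x^*}{2(x^{k+1}-x^*)-(z^k-z^*)-(y^{k+1}-x^*)}
\end{align*}
are nonnegative. Their sum is
\begin{equation}\label{msum}
m_C^k+m_A^k=-\ip{d^{k+1}}{z^k-z^*}-\|d^{k+1}\|^2-\Gamma\ip{x^{k+1}-x^*}{v^k}.
\end{equation}
Cocoercivity gives $\ip{y^k-x^*}{v^k}\ge(1+\varepsilon)\|v^k\|^2$. Since $z^{k+1}=z^k+\lambda d^{k+1}$, we deduce from \eqref{msum} that
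\[
\frac{\|z^{k+1}-z^*\|^2-\|z^k-z^*\|^2}{2\lambda}+\sigma\|d^{k+1}\|^2\le-\Gamma\bigl(\ip{g^k}{v^k}+(1+\varepsilon)\|v^k\|^2\bigr).
\]
In terms of \eqref{lf}, this reads
\begin{equation}\label{i1}
\Phi_k-\Phi_{k+1}\ge\frac\sigma\Gamma\|d^k\|^2+\ip{g^k}{v^k}+(1+\varepsilon)\|v^k\|^2+W(g^{k-1},v^{k-1})-W(g^k,v^k).
\end{equation}

Next we compare consecutive iterates. The monotonicity of $C$ at $x^{k+1}$ and $x^k$ gives $\ip{e^k}{\lambda d^k-\Gamma w^k-e^k}\ge0$, that is,
\begin{equation}\label{i2}
0\ge\frac1\Gamma\bigl(\|e^k\|^2-2\ell\ip{d^k}{e^k}\bigr)+\ip{e^k}{w^k}.
\end{equation}
Since $y^k-y^{k-1}=d^k+g^{k-1}$, the cocoercivity of $B$ at $y^k$ and $y^{k-1}$ gives
\begin{equation}\label{i3}
0\ge(1+\varepsilon)\|w^k\|^2-\ip{d^k+g^{k-1}}{w^k}.
\end{equation}
Adding $a$ times \eqref{i2} and $\delta$ times \eqref{i3} to \eqref{i1}, we arrive at
\begin{equation}\label{i4}
\Phi_k-\Phi_{k+1}\ge Q(d^k,g^k,g^{k-1},v^k,v^{k-1})+\varepsilon\bigl(\|v^k\|^2+\delta\|v^k-v^{k-1}\|^2\bigr).
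\end{equation}
The right side has the form $\sum_{i,j=1}^5M_{ij}\ip{\zeta_i}{\zeta_j}$, where $\zeta=(d^k,g^k,g^{k-1},v^k,v^{k-1})$ and $M$ is a real symmetric matrix that depends only on $\lambda$ and $\varepsilon$. By Lemma~\ref{lQ} with $\HH=\mathbb R$, the quadratic form of $M$ is nonnegative and vanishes only at the origin. So the smallest eigenvalue $c$ of $M$ is positive. As $M-cI$ and the Gram matrix of $\zeta$ are positive semidefinite, the right side of \eqref{i4} is at least $c\sum_i\|\zeta_i\|^2$.
\end{proof}

\begin{theorem}\label{main}
Let $\lambda\in(0,2)$ and $0<\gamma<\beta\Gamma(\lambda)$. The iterates of Algorithm~\ref{AA} have the following properties.

{\rm 1.} For every $x^*\in\zer(A+B+C)$,
\[
\sum_{k=1}^\infty\bigl(\|y^k-x^k\|^2+\|x^{k+1}-x^k\|^2+\|By^k-Bx^*\|^2\bigr)<\infty .
\]

{\rm 2.} There is $(\tilde z,\tilde x)\in\mathcal U$ such that $z^k\rightharpoonup\tilde z$, $x^k\rightharpoonup\tilde x$ and $y^k\rightharpoonup\tilde x$. In particular, $\tilde x$ solves \eqref{cp}.

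{\rm 3.} For every $T\ge1$ and $(z^*,x^*)\in\mathcal U$,
\[
\min_{1\le k\le T}\|y^k-x^k\|^2\le\frac{\Phi_1(z^*,x^*)}{cT},
\]
and the left side is $o(1/T)$ as $T\to\infty$.

{\rm 4.} The sequences $\{x^k\}$ and $\{y^k\}$ converge strongly to $\tilde x$ if $A$ or $C$ is uniformly monotone, or if $B$ is demiregular at every solution of \eqref{cp}.
\end{theorem}
\begin{proof}
1: Choose $z^*$ with $(z^*,x^*)\in\mathcal U$. Summing \eqref{desc} gives
\begin{equation}\label{sum}
c\sum_{k=1}^\infty\bigl(\|d^k\|^2+\|g^{k-1}\|^2+\|v^{k-1}\|^2\bigr)\le\Phi_1(z^*,x^*).
\end{equation}
The claim follows because $x^{k+1}-x^k=g^k+d^k$.

2: For each $(z^*,x^*)\in\mathcal U$, the sequence $\Phi_k(z^*,x^*)$ converges by \eqref{desc}, and its last two terms tend to zero by \eqref{sum}. Thus $\|z^k-z^*\|$ converges for each $z^*\in Z$. Since $\|x^{k+1}-x^*\|\le\|z^k-z^*\|+\Gamma\|v^k\|$ and $d^k\to0$, all three sequences of iterates are bounded.

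We identify the cluster points by a product-space argument, as in \cite{WXC}. The operator
\[
\mathbf M(y,q):=(\gamma Ay+q)\times\bigl((\gamma(B+C))^{-1}q-y\bigr)
\]
on $\HH^2$ is the sum of a maximal monotone operator and a bounded skew linear operator. It is therefore maximal monotone by Lemma~\ref{mm}. Let $t^k=\gamma(Bx^{k+1}-By^k)$ and $q^k=z^k-x^{k+1}+t^k$. Then $\|t^k\|\le(\gamma/\beta)\|g^k\|\to0$. By \eqref{incl}, we have $q^k\in\gamma(B+C)x^{k+1}$ and
\[
(t^k-d^{k+1},\,-d^{k+1})\in\mathbf M(y^{k+1},q^k).
\]
Suppose that $(z^{k_j},x^{k_j+1})\rightharpoonup(\bar z,\bar x)$. Then $(y^{k_j+1},q^{k_j})\rightharpoonup(\bar x,\bar z-\bar x)$. Lemma~\ref{mm} gives $0\in\mathbf M(\bar x,\bar z-\bar x)$, which means that $(\bar z,\bar x)\in\mathcal U$.

As $\{x^k\}$ is bounded, it follows that every weak cluster point of $\{z^k\}$ lies in $Z$. By Lemma~\ref{opial}, $z^k\rightharpoonup\tilde z\in Z$. Every weak cluster point of $\{x^k\}$ must then equal $\tilde x:=J_{\gamma(B+C)}\tilde z$. Hence $x^k\rightharpoonup\tilde x$ and $y^k\rightharpoonup\tilde x$.

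3: The bound follows from \eqref{sum}. Moreover, $\frac T2\min_{k\le T}\|d^k\|^2\le\sum_{k>T/2}\|d^k\|^2\to0$.

4: Take $(z^*,x^*)=(\tilde z,\tilde x)$. The right side of \eqref{msum} tends to zero, so $m_C^k\to0$ and $m_A^k\to0$. If $C$ is uniformly monotone with modulus $\varphi$, then $\gamma\varphi(\|x^{k+1}-\tilde x\|)\le m_C^k$, and so $x^k\to\tilde x$. If $A$ is uniformly monotone, the same argument with $m_A^k$ gives $y^k\to\tilde x$. If $B$ is demiregular at $\tilde x$, then $y^k\rightharpoonup\tilde x$ and $By^k\to B\tilde x$ give $y^k\to\tilde x$. In each case the other sequence also converges strongly, since $d^k\to0$.
\end{proof}

\subsection{Sharpness of the stepsize bound}
We identify $\mathbb R^2$ with $\mathbb C$ and look for operators that act by complex multiplication and produce an eigenvalue on the unit circle. This device is also used in \cite{Shehu} for two operators. The following lemma provides the eigenvalue $\mu$ and the ratio $x$ of the two resolvent outputs.

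\begin{lemma}\label{lmode}
There are $\mu,x\in\mathbb C$ with $|\mu|=1$, $\mu\ne1$ and $|x|=r$ such that
\begin{equation}\label{N}
\re\Bigl[x\Bigl(2+\frac\lambda{\mu-1}\Bigr)\Bigr]=\sigma,\qquad \Gamma\bigl(r-\re(x\mu)\bigr)=2\sigma|1-x|^2 .
\end{equation}
If $\lambda\le\lambda_0$, one can take $\mu=-1$ and $x=r$.
\end{lemma}
\begin{proof}
For $\mu=-1$ and $x=r$, the equations read $r(2-\ell)=\sigma$ and $\Gamma r=\sigma(1-r)^2$. If $\lambda\le\lambda_0$, both follow from \eqref{caseI}.

Let $\lambda>\lambda_0$. We use \eqref{caseII} throughout. Define
\[
s=\frac{u(p+u+1)}{4(1+r)^2},\quad X=\frac{pu}{2(p+r)}-r,\quad Y=r-\frac{p+u+1}{2p(p+r)},\quad G=\frac{1+r}{p+r}-r .
\]
By \eqref{sless1}, $0<s<1$. Direct calculation gives
\begin{equation}\label{XG}
1-2X=\frac{ru}{p+r},\qquad G=\frac{r(p-1)(p+u)}{p+r}=\frac{(p-1)(1+r)^2}{p(p+r)} .
\end{equation}
We claim that
\begin{equation}\label{three}
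\ell G=\sigma(1-2X),\qquad (r+X)(r-Y)=s(r+G)^2,\qquad X-Y=2sG .
\end{equation}
The first identity follows from \eqref{XG}, and the second from the definitions. After multiplication by $2p(p+r)$, the third becomes
\[
p^2u+p+u+1-4rp(p+r)=u(p-1)(p+u+1).
\]
The left side minus the right side equals $4(1+r)^2-4rp(p+u)=0$, which proves the claim.

Now put $\omega=2\sqrt{s(1-s)}$ and
\[
\mu=1-2s+\mathrm i\omega,\qquad x=X+\mathrm i\,\frac{2s(G-X)}{\omega}.
\]
Then $|\mu|=1$, $\mu\neq1$ and $\re(x\mu)=X-2sG=Y$. Substituting $Y=X-2sG$ into the second identity of \eqref{three} gives
\[
(1-s)r^2=(1-s)X^2+s(G-X)^2=(1-s)|x|^2,
\]
so $|x|=r$. Since $1/(\mu-1)=-\frac12-\mathrm i\frac{\omega}{4s}$, we have $\re[x/(\mu-1)]=G/2-X$. The left side of the first equation in \eqref{N} is therefore $2\sigma X+\ell G=\sigma$. Finally,
\[
|1-x|^2=r^2+\frac{ru}{p+r}=\frac{r\bigl(rp+(1+r)^2\bigr)}{p+r}=\frac{r^2p(p+u+1)}{p+r}=2r^2p^2(r-Y).
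\]
As $\Gamma=4\sigma r^2p^2$, this is the second equation in \eqref{N}.
\end{proof}

\begin{theorem}\label{sharp}
Let $\lambda\in(0,2)$, $\beta>0$ and $\gamma\ge\beta\Gamma(\lambda)$. There are linear operators $A,B,C$ on $\mathbb R^2$ and initial points $z^0,y^0$ with the following properties.

{\rm 1.} The operators $A$ and $C$ are skew, hence maximal monotone. The operator $B$ is $\beta$-cocoercive and strongly monotone, and $\zer(A+B+C)=\{0\}$.

{\rm 2.} None of the sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ generated by \eqref{wxc} converges, and $\|y^k-x^k\|$ is a positive constant.

\noindent If $\lambda\le\lambda_0$, one can instead take $\HH=\mathbb R$ and $A=C=0$.
\end{theorem}
\begin{proof}
Take $\mu$ and $x$ from Lemma~\ref{lmode}. Since $0<|x|<1$, we have $x\ne0$ and $x\neq1$. Define
\[
z=\frac{\lambda(1-x)}{\mu-1},\qquad b=\frac\Gamma2\Bigl(1-\frac{x\mu}r\Bigr),\qquad \alpha_A=2x-z-1,\qquad \alpha_C=\frac{z-b\bar\mu-x}{x}.
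\]
Let $\gamma A$, $\gamma B$ and $\gamma C$ be multiplication by $\alpha_A$, $b$ and $\alpha_C$, respectively.

1: We have $\re[\lambda/(\mu-1)]=-\ell$. The first equation in \eqref{N} gives
\[
\re\alpha_A=\re\Bigl[x\Bigl(2+\frac\lambda{\mu-1}\Bigr)\Bigr]+\ell-1=0 .
\]
The second equation in \eqref{N} gives
\begin{align*}
r^2\re\alpha_C+\re\alpha_A&=-|1-x|^2-\re[(1-\bar x)z]-\re(\bar x\bar\mu b)\\
&=-\sigma|1-x|^2+\frac\Gamma2\bigl(r-\re(x\mu)\bigr)=0 .
\end{align*}
Thus $A$ and $C$ are skew. From $|b-\Gamma/2|=\Gamma/2$ we get $\re b=|b|^2/\Gamma$. Hence $B$ is cocoercive with constant $\gamma/\Gamma\ge\beta$. Also $\re b=\sigma|1-x|^2/r>0$ by \eqref{N}. So $B$ is strongly monotone, and $0$ is the only zero of $A+B+C$.

2: By construction,
\[
(1+\alpha_C)x=z-b\bar\mu,\qquad 1+\alpha_A=2x-z,\qquad \mu z=z+\lambda(1-x).
\]
Starting from $z^0=z$ and $y^0=\bar\mu$, we obtain by induction
\[
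x^{k+1}=\mu^kx,\qquad y^{k+1}=\mu^k,\qquad z^{k+1}=\mu^{k+1}z\qquad(k\ge0).
\]
These sequences do not converge, because $|\mu|=1$, $\mu\ne1$ and $x,z\ne0$. Moreover, $|y^k-x^k|=|1-x|>0$.

If $\lambda\le\lambda_0$, all the numbers above are real, so $\alpha_A=\alpha_C=0$ and the iterates stay in $\mathbb R$.
\end{proof}

\begin{remark}
By Theorems~\ref{main} and~\ref{sharp}, for $\lambda\in(0,2)$ and $\gamma>0$ the iteration \eqref{wxc} converges weakly for all problems \eqref{cp} and all initial points if and only if $\gamma<\beta\Gamma(\lambda)$. No stepsize works for $\lambda\ge2$. Indeed, if $A=B=0$ and $C$ is the normal cone operator of $\{0\}$, then $y^{k+1}=-z^k$ and $z^{k+1}=(1-\lambda)z^k$.
\end{remark}

\subsection{Convergence rates}
Inequality \eqref{desc} yields a linear rate whenever an error bound is available. Both sufficient conditions below are familiar from other methods. Conditions like the first are used in \cite{LM,DY}, and the second is used for the Douglas--Rachford method in \cite{ACL,EPLP}.

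\begin{theorem}\label{linear}
Let $\lambda\in(0,2)$ and $0<\gamma<\beta\Gamma(\lambda)$. Suppose that one of the following holds:

{\rm (i).} $A+B+C$ is strongly monotone, and $A$ or $C$ is single-valued and Lipschitz continuous on $\HH$;

{\rm (ii).} $\HH$ is finite-dimensional, and $A$, $B$ and $C$ are piecewise polyhedral.

\noindent Then there is $\rho\in(0,1)$ such that
$\|z^k-\tilde z\|+\|x^k-\tilde x\|+\|y^k-\tilde x\|=O(\rho^k)$, where $(\tilde z,\tilde x)$ is the limit in Theorem~\ref{main}.
\end{theorem}
\begin{proof}
Let $J=J_{\gamma(B+C)}$ and $Rz=J_{\gamma A}(2Jz-z)-Jz$. Then $\zer R=Z$. By \eqref{incl},
\[
x^k=J\bigl(z^{k-1}+\gamma(Bx^k-By^{k-1})\bigr),
\]
so $\|x^k-Jz^{k-1}\|\le(\gamma/\beta)\|g^{k-1}\|$. Together with \eqref{r2}, this gives
\begin{equation}\label{res}
\|Rz^{k-1}\|\le\|d^k\|+\frac{3\gamma}\beta\|g^{k-1}\|\to0 .
\end{equation}
We first show that there is $K>0$ such that
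\begin{equation}\label{eb}
\dist(z^k,Z)\le K\|Rz^k\|\qquad\text{for all large }k .
\end{equation}

In case (ii), the graph of $R$ is a finite union of polyhedra, since this property is preserved by sums, inverses and compositions. So \eqref{eb} follows from Lemma~\ref{rob} and \eqref{res}.

In case (i), fix $(z^*,x^*)\in\mathcal U$. For $z\in\HH$, put $x=Jz$ and $y=x+Rz$. Then $z-x\in\gamma(B+C)x$ and $x-z-Rz\in\gamma Ay$. If $A$ is Lipschitz continuous, we have
\begin{gather*}
-Rz+\gamma(Ax-Ay)\in\gamma(A+B+C)x,\\
z-z^*=x-x^*-Rz-\gamma(Ay-Ax^*).
\end{gather*}
If $C$ is Lipschitz continuous, we have
\begin{gather*}
-Rz+\gamma\bigl((B+C)y-(B+C)x\bigr)\in\gamma(A+B+C)y,\\
z-z^*=x-x^*+\gamma\bigl((B+C)x-(B+C)x^*\bigr).
\end{gather*}
In either situation, the inclusion and strong monotonicity bound $\|x-x^*\|$ and $\|y-x^*\|$ by a constant times $\|Rz\|$, because $y-x=Rz$. The equation then gives the same type of bound for $\|z-z^*\|$. This proves \eqref{eb}.

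By Theorem~\ref{main}, $Bx^*=\lim_kBy^k$ for every solution $x^*$, so $v^k$ does not depend on the choice of $x^*$. Hence
\[
\Psi_k:=\inf_{(z^*,x^*)\in\mathcal U}\Phi_k(z^*,x^*)=\frac{\dist(z^k,Z)^2}{2\lambda\Gamma}+\frac\sigma\Gamma\|d^k\|^2+W(g^{k-1},v^{k-1}).
\]
Let $D_k=\|d^k\|^2+\|g^{k-1}\|^2+\|v^{k-1}\|^2$. Taking the infimum in \eqref{desc} gives $\Psi_{k+1}\le\Psi_k-cD_k$. On the other hand, $\dist(z^k,Z)\le\dist(z^{k-1},Z)+\lambda\|d^k\|$. By \eqref{res} and \eqref{eb}, there is thus $K'>c$ with $\Psi_k\le K'D_k$ for all large $k$. For these $k$ we have $\Psi_{k+1}\le\rho^2\Psi_k$, where $\rho=\sqrt{1-c/K'}$.

It follows that $D_k\le\Psi_k/c=O(\rho^{2k})$. The vectors $z^k-z^{k-1}=\lambda d^k$, $x^{k+1}-x^k=g^k+d^k$ and $y^k-x^k=d^k$ are therefore $O(\rho^k)$. Summing the tails of the first two sequences completes the proof.
\end{proof}

\begin{remark}
For convex minimization, \cite[Theorem 3.8]{WXC} gives an ergodic $O(1/k)$ rate for the objective error and for the distance between the averages of $\{x^k\}$ and $\{y^k\}$. Its proof uses \eqref{old} only to know that $\{z^k\}$ is bounded and that $\sum_k\|x^{k+1}-y^k\|^2<\infty$. By Theorem~\ref{main}, that rate holds for all $\gamma<\beta\Gamma(\lambda)$.
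\end{remark}

\section{Numerical values of the threshold}\label{s4}
Table~\ref{tab} compares \eqref{old} with \eqref{Gamma}. Its entries are rounded evaluations of the two formulas. The earlier bound is largest at $\lambda=4/3$, whereas the exact threshold is numerically largest near $\lambda=1.13$.

\begin{table}[H]
\centering
\caption{Upper bounds on $\gamma/\beta$.}\label{tab}
\medskip
\begin{tabular}{lccccccc}
\toprule
$\lambda$ & $0.1$ & $0.5$ & $1$ & $1.13$ & $4/3$ & $1.5$ & $1.75$\\
\midrule
$\Gamma_0(\lambda)$, from \cite{WXC} & 0.049 & 0.231 & 0.400 & 0.427 & 0.444 & 0.429 & 0.318\\
$\Gamma(\lambda)$, exact & 0.513 & 0.571 & 0.664 & 0.674 & 0.648 & 0.582 & 0.380\\
\bottomrule
\end{tabular}
\end{table}

For $\lambda=1$, the equation $\Lambda(r)=1$ gives $r=(p^2-2)/(2(2-p))$. Substituting this into \eqref{curve}, we find that $p\approx1.53325$ is the unique root in $(1,\infty)$ of $p^4+4p^3-12p^2+8p-4=0$, and
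\[
\Gamma(1)=\frac{p^2(p^2-2)^2}{2(2-p)^2}\approx0.6641 .
\]
This is slightly less than $2/3$, the stability limit of the test problem $A=C=0$, $B=\beta^{-1}\mathrm{Id}$. That problem is therefore not the worst case for the unrelaxed method. The extremal example of Theorem~\ref{sharp} has
\[
\alpha_A\approx0.308\,\mathrm i,\qquad \alpha_C\approx0.308\,\mathrm i,\qquad b\approx0.647+0.106\,\mathrm i,\qquad \mu\approx-0.983+0.186\,\mathrm i .
\]

\section{Discussions and conclusions}\label{s5}
Among constant positive parameters, the Wang--Xia--Cai method converges on every problem of the form \eqref{cp} exactly when $\lambda<2$ and $\gamma<\beta\Gamma(\lambda)$. The worst case is linear and at most two-dimensional. It is a scalar oscillation for $\lambda\le\lambda_0$ and a planar rotation for $\lambda>\lambda_0$. These examples satisfy both hypotheses of Theorem~\ref{linear}, so the stepsize range for linear convergence is exact as well.

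For $\lambda\le\lambda_0$ the extremal example is the minimization of a convex quadratic function, so the threshold is also exact for convex optimization. For $\lambda>\lambda_0$ our examples use rotations, and we have not determined the threshold when all three operators are subdifferentials. We also do not know whether the residual estimate in Theorem~\ref{main} holds for the last iterate.

\end{document}
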